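# The exact threshold for recovering a given signal from partially corrupted Fourier measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse signal of length $n$ is observed through $m$ random Fourier measurements, a fraction $\gamma$ of which carry gross errors with random signs. How large must $m$ be for weighted $\ell_1$ minimization, with the best weight, to recover this particular signal? We attach to its sign pattern a number $\Delta$, the value of a deterministic convex program, and prove that the threshold is $\Delta\ln(n/\Delta)$. The leading constant is exact for every signal with $k\to\infty$ and $k=n^{o(1)}$. At polynomial sparsity it remains exact for the hardest signals, and the order is exact for all signals. The formula measures what a prime length is worth: it lowers the worst-case threshold, but only by a factor between $4/3$ and $2.7$. It also gives the sharp worst-case threshold $\frac{\gamma}{(1-\gamma)^2}k\ln k\ln(n/k)$ for signals with random signs.

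## 0. Introduction

In the absence of corruptions, $\ell_1$ minimization recovers any fixed $k$-sparse vector $x^{(0)}\in\mathbb C^n$ from $O(k\ln n)$ random Fourier measurements [8]. When the data are $b=\tilde Ax^{(0)}+f^{(0)}$, with $\tilde A$ a partial Fourier matrix and $f^{(0)}$ a vector of gross errors, the standard decoder is

$$\min_{x\in\mathbb C^n,\ f\in\mathbb C^m}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad \tilde Ax+f=b. \tag{0.1}$$

Su [1] pointed out that a Dirac comb defeats (0.1) when $\lambda\le1$, and left the case $\lambda>1$ open. He proposed taking $n$ prime, so that combs do not exist and Tao's uncertainty principle [17] applies, and stated that $O(k\ln^2n)$ measurements then suffice for every signal.

Combs are not the only obstruction. If $x^{(0)}$ is a block of $k$ consecutive ones, then $\|x^{(0)}\|_1=k$, while the Dirichlet kernel estimate gives $\mathbb E\|\tilde Ax^{(0)}\|_1=O(\sqrt m\ln k)$. So for $\lambda\le1$ and $m=o(k^2/\ln^2k)$, the pair $(0,b)$ typically has a smaller objective than the true pair, whether or not $n$ is prime. The difficulty of a signal therefore depends on more than its sparsity, which suggests the following question.

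**Q(0.1)** *Which quantity attached to $x^{(0)}$ determines the number of measurements that (0.1) needs when $\lambda$ is chosen optimally? How much does primality of $n$ reduce it?*

The quantity is given in definition 1.2, and theorems 1.1 and 1.2 answer the two parts of the question.

The closest earlier results are sufficient conditions with unspecified constants. Li [2] and Nguyen and Tran [3] proved recovery from $O(k\ln^2n)$ measurements when the signal has random signs. Li asked whether the random signs, or the second logarithm, can be removed. Chen and De [4] handled arbitrary signals with $\tilde O(k^2\ln n)$ measurements, using a related program. Exact thresholds with corruptions are known for Gaussian matrices [5, 6], where they depend on the signal only through its sparsity. For Fourier matrices, an exact threshold was recently obtained without corruptions, for random supports and signs at linear sparsity [7]. To our knowledge, no earlier result locates the threshold of an individual signal under corrupted Fourier measurements.

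Our proof uses no golfing scheme. Below the threshold, a truncated Riesz product rules out all dual vectors for all weights at once. Above it, we sample an optimal deterministic certificate and show that the resulting error is absorbed by the uncorrupted measurements. Inexact dual vectors go back to Gross [10], and repairing a dual vector by thresholding appears in Wright and Ma [11].

Section 1 states the results and section 2 proves theorem 1.1. Appendix A lists the standard tools, appendices B and C contain two estimates needed in section 2, and appendix D proves theorems 1.2 and 1.3.

*Notations.* Signals are indexed by $\mathbb Z_n$, and $\chi_j(t)=e^{2\pi ijt/n}$. For $z\in\mathbb C^n$ put $g_z=\sum_jz_j\chi_j$. Norms $\|\cdot\|_p$ and inner products of vectors use counting measure. Norms $\|\cdot\|_{L^p}$ and inner products of functions use the uniform probability measure on $\mathbb Z_n$. Inner products are conjugate linear in the first argument, and $\hat H(j)=\langle\chi_j,H\rangle$. The supports of $x^{(0)},f^{(0)}$ are $s_x,s_f$, their complex sign vectors are $\sigma_x,\sigma_f$, and

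$$k=|s_x|,\qquad P=\sum_{j\in s_x}\sigma_x(j)\chi_j .$$

The restriction of $z$ to a set $T$ is $z_T$. "With high probability" (w.h.p.) means with probability tending to one, and $o_P,O_P$ denote orders in probability. The constants $c,C>0$ depend only on fixed parameters.

## 1. Main results

Let $A$ be the $m\times n$ matrix with entries $\chi_j(t_i)$, and let $\tilde A=A/\sqrt m$. We say that (0.1) *succeeds* if $(x^{(0)},f^{(0)})$ is its unique solution.

**Definition 1.1** *(sampling model)* Fix $\kappa\in(0,1/2)$. The frequencies $t_1,\dots,t_m$ are independent and uniform in $\mathbb Z_n$. The set $s_f\subset\{1,\dots,m\}$ is fixed, and $\gamma=|s_f|/m$ lies in $[\kappa,1-\kappa]$. The signs $\sigma_f(i)$, $i\in s_f$, have mean zero and are independent of each other and of the frequencies. The nonzero magnitudes are arbitrary. All statements concern sequences of problems with $n\to\infty$, $k\to\infty$ and $m\le n^{1-\kappa}$.

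**Definition 1.2** *(cost of a signal)* The set of *certificates* of $x^{(0)}$ is

$$\mathcal H=\{H:\mathbb Z_n\to\mathbb C\ :\ \hat H=\sigma_x\text{ on }s_x,\ \|\hat H\|_\infty\le1\}.$$

The *cost* of $x^{(0)}$ is

$$\Delta=\min_{H\in\mathcal H}Q(H),\qquad Q(H)=\frac{\gamma\|H\|_{L^\infty}^2+(1-\gamma)\|H\|_{L^2}^2}{(1-\gamma)^2}. \tag{1.1}$$

Parseval's identity and the choice $H=P$ give $k\le(1-\gamma)^2\Delta\le k^2$.

**Theorem 1.1** *Fix $\varepsilon\in(0,1)$. There is $C=C(\kappa,\varepsilon)$ such that the following hold for arbitrary deterministic signals and arbitrary lengths $n$.*

*(a) If $m\le(1-\varepsilon)\Delta\ln(n/m)$, then w.h.p. there is no $\lambda>0$ for which (0.1) succeeds.*

*(b) If $m\ge(1+\varepsilon)\Delta\ln(n/m)$ and $m\ge C\Delta\ln k$, then (0.1) succeeds w.h.p. for a deterministic $\lambda$.*

*(c) The condition $m\ge C\Delta\ln k$ can be dropped if $k=o(\Delta)$ and $\|P\|_{L^\infty}^2=O(\Delta)$.*

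Call $m^*$ the *threshold* if, for every fixed $\varepsilon$, the conclusion of (a) holds for $m\le(1-\varepsilon)m^*$ and that of (b) holds for $m\ge(1+\varepsilon)m^*$. Suppose $\Delta=O(n^{1-2\kappa})$. The function $m/\ln(n/m)$ is increasing, and $\ln(n/m)\sim\ln(n/\Delta)$ for $m\asymp\Delta\ln n$. Theorem 1.1 therefore gives

$$m^*=\Delta\ln(n/\Delta)$$

for every signal with $k=n^{o(1)}$, and for every signal covered by (c). For all other signals it places the transition at order $\Delta\ln n$.

**Theorem 1.2** *(the value of primality) Let $k\le n^{1/2-\kappa}$, and write the supremum of $\Delta$ over signals with $k$ nonzero entries as $c_{n,k}\,\gamma k^2/(1-\gamma)^2$. The worst-case threshold is*

$$c_{n,k}\,\frac{\gamma}{(1-\gamma)^2}\,k^2\ln(n/k^2),$$

*in the sense that each signal is recovered above it and some signal is not recovered below it. If $k$ divides $n$, then $c_{n,k}=1+o(1)$. If $n$ is prime, then eventually*

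$$0.374\le c_{n,k}\le\tfrac34+o(1).$$

**Theorem 1.3** *(random signs) Let $k\le n^{1-2\kappa}$. Let $x^{(0)}$ have a fixed support and independent uniform $\pm1$ signs, independent of the frequencies and of $\sigma_f$. Put*

$$m_0=\frac{\gamma}{(1-\gamma)^2}\,k\ln k\,\ln(n/k).$$

*For every support and fixed $\varepsilon>0$, (0.1) succeeds w.h.p. when $m\ge(1+\varepsilon)m_0$, with a weight that depends on the signal only through $k$. If the support is a subgroup, $m_0$ is the threshold. If it is a block of consecutive indices, then for every length $n$, w.h.p. all weights fail when $m\le cm_0$.*

**Remark:**

- On one and the same block of $k$ indices, the number of measurements needed has order $k\ln n$ for Rudin–Shapiro signs (for which $\|P\|_{L^\infty}\le5\sqrt k$ [15]), $k\ln k\ln n$ for random signs, and $k^2\ln n$ for constant signs. In particular, both of Li's questions quoted above have negative answers for the Fourier matrix.
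- For $m=o(\sqrt n)$ the $t_i$ are distinct w.h.p., so the results also hold in the random subset model of [1]. Taking $k\asymp\ln^4n$ and $m\asymp k\ln^3n$ shows that theorem 1.1 of [1] is incorrect, and that no weight $\lambda>1$ repairs it. (Lemma 2.5.2 there asserts a norm bound for every solution of an underdetermined linear system.)
- Some extra condition in (b) is necessary; see the example after lemma D.1. We do not determine the exact constant for every signal of polynomial sparsity, nor the exact value of $c_{n,k}$ for primes.

## 2. Proof roadmap of theorem 1.1

Section 2.1 gives a necessary and a sufficient condition for success. Sections 2.2 and 2.3 show that the necessary condition fails below the threshold. Sections 2.4 and 2.5 verify the sufficient condition above it.

### 2.1 Dual certification

Put $\mu=\sqrt m/\lambda$, and note that $(Az)_i=g_z(t_i)$.

**Lemma 2.1.1** *(i) If (0.1) succeeds, there are $h\in\mathbb C^m$ and $H'\in\mathcal H$ with*

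$$\|h\|_\infty\le1,\qquad h=\sigma_f\text{ on }s_f,\qquad A^*h=\mu\widehat{H'}. \tag{2.1.1}$$

*(ii) Let $H\in\mathcal H$. Let $h=\sigma_f$ on $s_f$ and $|h_i|\le1-\eta$ off $s_f$, and put $W=A^*h-\mu\hat H$. Then (0.1) succeeds if, for all $z\ne0$,*

$$\Psi(z):=\mu\sum_j(1-|\hat H(j)|)|z_j|+\operatorname{Re}\langle W,z\rangle+\eta\sum_{i\notin s_f}|g_z(t_i)|>0 .$$

**Proof:** Program (0.1) minimizes $\mu\|x\|_1+\|\sqrt m\,b-Ax\|_1$. Part (i) says that $0$ is a subgradient of this function at $x^{(0)}$. For (ii), move from $x^{(0)}$ to $x^{(0)}-z$. The first term increases by at least $\mu\sum_j(1-|\hat H(j)|)|z_j|-\mu\operatorname{Re}\langle\hat H,z\rangle$. The second increases by at least $\operatorname{Re}\langle h,Az\rangle+\eta\sum_{i\notin s_f}|g_z(t_i)|$. These bounds add up to $\Psi(z)$. ∎

### 2.2 Representing a random vector through a Riesz product

The next result is a form of the $\ell_1$-quotient property [9] for one vector, which may depend on the frequencies. Riesz products are the classical tool for lacunary frequencies. Here they are truncated, so that independence can replace lacunarity.

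**Theorem 2.2.1** *Let the pairs $(t_i,v_i)$ be independent, with $|v_i|\le C$ and $\sum_i\mathbb E|v_i|^2=m$. Suppose that $L\to\infty$, $L=o(m)$ and $L\le(1-\delta)\ln(n/m)$ for a fixed $\delta\in(0,1)$. Then there is a random $y\in\mathbb C^n$ with*

$$\|y\|_1=(1+o_P(1))\sqrt{m/L},\qquad\|Ay-v\|_1=o_P(m).$$

**Proof:** Put $\tau=\sqrt{L/m}=o(1)$ and $\Theta=e^{(1+\delta)L}$. Since $\Theta\le(n/m)^{1-\delta^2}$, we have

$$mL^2\Theta=o(n). \tag{2.2.1}$$

Define

$$Y_{ij}=2\tau\operatorname{Re}\big(v_i\bar\chi_j(t_i)\big),\qquad R_l(j)=\prod_{i\le l}(1+Y_{ij}),\qquad R^*(j)=\max_{0\le l\le m}R_l(j).$$

For large $n$ all the factors lie in $[1/2,3/2]$.

*Step 1: large products carry little mass.* Let $a_{ij}=\mathbb E\,v_i\bar\chi_j(t_i)$ and $a'_{ij}=\mathbb E\,v_i^2\bar\chi_{2j}(t_i)$. Doubling is at most two-to-one on $\mathbb Z_n$, so Bessel's inequality gives $\sum_j(|a_{ij}|^2+|a'_{ij}|^2)\le C$. Hence the deterministic set

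$$J=\Big\{j:\sum_i(|a_{ij}|^2+|a'_{ij}|^2)\le mL/n\Big\}$$

has at least $n-Cn/L$ elements. Uniformly for $j\in J$, Cauchy–Schwarz gives

$$\sum_i|\mathbb EY_{ij}|\le2L\sqrt{m/n}=o(1),\qquad\sum_i\mathbb EY_{ij}^2=2\tau^2\Big(m+\operatorname{Re}\sum_ia'_{ij}\Big)=(2+o(1))L .$$

In particular $\mathbb ER_l(j)=1+o(1)$ for all $l$. Put $p=\delta/2$. Expanding $(1+Y_{ij})^{1+p}$ to second order gives

$$\mathbb ER_m(j)^{1+p}\le\exp\big((1+o(1))p(1+p)L\big).$$

Apply Doob's $L^{1+p}$ inequality to the martingale $R_l(j)/\mathbb ER_l(j)$. For $B=\sum_{j\in J}R^*(j)1_{\{R^*(j)>\Theta\}}$ it yields

$$\mathbb EB\le Cn\,\Theta^{-p}e^{(1+o(1))p(1+p)L}=o(n). \tag{2.2.2}$$

*Step 2: the total mass is close to $n$.* Let $w_j=\min(R_m(j),2\Theta)$ on $J$ and $w_j=0$ elsewhere. Let $u_l(j)=R_l(j)$ if $j\in J$ and $R_0(j),\dots,R_l(j)\le\Theta$, and $u_l(j)=0$ otherwise.

Stop each product when it first exceeds $\Theta$. The sum of the stopped products over $J$ differs from $\|w\|_1$ by at most $B$, and it equals

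$$|J|+2\tau\sum_{l=1}^m\operatorname{Re}\big(\bar v_l\,g_{u_{l-1}}(t_l)\big).$$

Since $u_{l-1}$ is independent of $t_l$, we have $\mathbb E|g_{u_{l-1}}(t_l)|^2=\mathbb E\|u_{l-1}\|_2^2\le2\Theta n$. The second term therefore has expected modulus at most $Cm\tau\sqrt{\Theta n}$, which is $o(n)$ by (2.2.1). Thus

$$\mathbb E\big|\|w\|_1-n\big|=o(n). \tag{2.2.3}$$

*Step 3: leaving out one factor.* Define $w^{(i)}$ like $w$, with the factor $1+Y_{ij}$ omitted. It is independent of $t_i$, and $w^{(i)}_j=(1+O(\tau))w_j$. When $R^*(j)\le\Theta$ we have exactly $w_j=(1+Y_{ij})w_j^{(i)}$. Multiplying by $\chi_j(t_i)$ and summing over $j$ gives

$$g_w(t_i)=\tau v_i\|w^{(i)}\|_1+g_{w^{(i)}}(t_i)+\tau\bar v_i\,g_{w^{(i)}}(2t_i)+O(\tau B).$$

By Parseval's identity, the two middle terms have second moments at most $C\,\mathbb E\|w^{(i)}\|_2^2\le C\Theta n=o(\tau^2n^2)$. With (2.2.2) and (2.2.3), this gives $\mathbb E|g_w(t_i)-\tau nv_i|=o(\tau n)$ uniformly in $i$. Take $y=w/(\tau n)$. ∎

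### 2.3 Non-existence of a dual vector below the threshold

**Theorem 2.3.1** *If $m\le(1-\varepsilon)\Delta\ln(n/m)$, then w.h.p. (0.1) fails for all $\lambda>0$.*

**Proof:** If $k>2m$, counting real dimensions gives a nonzero $z\in\ker A$, supported on $s_x$, with every $z_j/\sigma_x(j)$ real. The objective is locally affine along $z$, so success is impossible. We may thus assume $m\ge k/2$. Then

$$L=\min\{(1-\varepsilon/2)\ln(n/m),\ m/\sqrt k\}$$

satisfies the hypotheses of theorem 2.2.1. Since $\Delta\ge k$, for large $n$ we have

$$m/L\le(1-\varepsilon/2)\Delta. \tag{2.3.1}$$

*Step 1: a test function.* Let $H$ attain (1.1), and put $M=\|H\|_{L^\infty}$ and $q=(1-\gamma)\sqrt\Delta$. The optimality condition for (1.1) provides a subgradient $\nu$ of the $L^\infty$ norm at $H$, so that $\|\nu\|_{L^1}=1$ and $\operatorname{Re}\langle\nu,H\rangle=M$, for which the function

$$g=g_1+\frac Hq,\qquad g_1=\frac{\gamma M}{(1-\gamma)q}\,\nu,$$

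satisfies

$$\operatorname{Re}\langle H',g\rangle\ge\operatorname{Re}\langle H,g\rangle=\sqrt\Delta\qquad\text{for all }H'\in\mathcal H. \tag{2.3.2}$$

As $M/q\le\gamma^{-1/2}$, we have $\|g\|_{L^1}\le C$. Let $z=\hat g$. Choosing $\widehat{H'}=-\operatorname{sgn}z$ off $s_x$ in (2.3.2) shows that $\|z_{s_x^c}\|_1\le\|z_{s_x}\|_1$. Hence

$$\|g\|_{L^2}^2\le\|z\|_\infty\|z\|_1\le2k\|g\|_{L^1}^2\le Ck,$$

and so $\|g_1\|_{L^2}^2\le Ck$ as well.

*Step 2: testing a dual vector.* Put $v_i=M\sigma_f(i)/q$ on $s_f$ and $v_i=H(t_i)/q$ off $s_f$. These variables are bounded, and $\sum_i\mathbb E|v_i|^2=m$. Suppose that $(h,\mu)$ satisfies (2.1.1). None of the error terms below depends on $(h,\mu)$. By (2.3.2),

$$\mu\sqrt\Delta\le\operatorname{Re}\sum_i\bar h_ig(t_i)\le\sum_{i\notin s_f}|g_1(t_i)|+\operatorname{Re}\sum_{i\notin s_f}\bar h_iv_i+\Big|\sum_{i\in s_f}\overline{\sigma_f(i)}g(t_i)\Big| .$$

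The first sum has mean $\gamma mM/q=\sum_{i\in s_f}\bar h_iv_i$ and variance $O(mk)$. The last sum has second moment $O(mk)$. Therefore

$$\mu\sqrt\Delta\le\operatorname{Re}\langle h,v\rangle+O_P(\sqrt{mk}). \tag{2.3.3}$$

Theorem 2.2.1 gives

$$\operatorname{Re}\langle h,v\rangle\le\|A^*h\|_\infty\|y\|_1+\|Ay-v\|_1\le(1+o_P(1))\,\mu\sqrt{m/L}+o_P(m). \tag{2.3.4}$$

The same bound applies to $v'=\gamma^{-1/2}\sigma_f1_{s_f}$, for which $\langle h,v'\rangle=\sqrt\gamma\,m$. Hence w.h.p. every such pair $(h,\mu)$ has $\mu\ge c\sqrt{mL}$. Insert (2.3.4) into (2.3.3) and divide by $\mu$:

$$\sqrt\Delta\le(1+o_P(1))\sqrt{m/L}+O_P(\sqrt{k/L}).$$

Since $k/L=o(\Delta)$, this contradicts (2.3.1) w.h.p. ∎

### 2.4 Constructing an approximate dual vector

We prove the positive result for any certificate, optimal or not.

**Theorem 2.4.1** *Fix $\varepsilon,\delta\in(0,1)$. There are $c_0,\eta>0$, depending only on $\kappa,\varepsilon,\delta$, with the following property. Let $H\in\mathcal H$, $M\ge\|H\|_{L^\infty}$ and $T=\{j:|\hat H(j)|>1-\delta\}$. If*

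$$m\ge(1+\varepsilon)\frac{\gamma M^2+(1-\gamma)\|H\|_{L^2}^2}{(1-\gamma)^2}\ln\frac nm\qquad\text{and}\qquad|T|\le\frac{c_0m}{\ln m},$$

*then (0.1) succeeds w.h.p. with $\lambda=M/\big((1-\eta)(1-\gamma)\sqrt m\big)$.*

Set $\alpha=\min(\varepsilon/100,\delta/4)$ and $\eta=\alpha\kappa/300$. The constant $c_0$ is chosen last. The stated weight corresponds to $\mu=(1-\eta)(1-\gamma)m/M$. Define

$$h_i=\sigma_f(i)\quad(i\in s_f),\qquad h_i=(1-\eta)H(t_i)/M\quad(i\notin s_f).$$

Then $\mathbb EA^*h=\mu\hat H$, so the error in lemma 2.1.1(ii) is

$$W_j=\sum_iX_{ij},\qquad X_{ij}=h_i\bar\chi_j(t_i)-\mathbb E\,h_i\bar\chi_j(t_i),\qquad|X_{ij}|\le2 .$$

Let $V=m\big(\gamma+(1-\gamma)\|H\|_{L^2}^2/M^2\big)$. Then $\sum_i\mathbb E|h_i|^2\le V$ and $\kappa m\le V\le m$. The hypothesis and the bound $M\ge\sqrt k$ give

$$\frac{\mu^2}V\ge(1-\eta)^2(1+\varepsilon)\ln\frac nm,\qquad\mu\ge\frac\kappa2\sqrt{m\ln n},\qquad\mu=o(V). \tag{2.4.1}$$

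Call $j\notin T$ *regular* if

$$|\hat H(j)|\le\alpha\qquad\text{and}\qquad\Big|\sum_i\mathbb E\,h_i^2\bar\chi_{2j}(t_i)\Big|\le\alpha V,$$

and *irregular* otherwise. Put $r_j=(1-4\alpha)\mu$ for regular $j$ and $r_j=\alpha\mu$ for irregular $j$. In both cases $r_j+3\alpha\mu\le\mu(1-|\hat H(j)|)$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$\rho_j(w)=w\quad(j\in T),\qquad\rho_j(w)=w\,\zeta\Big(\frac{|w|-r_j}{\alpha\mu}\Big)\quad(j\notin T),\qquad\phi=\sum_j\rho_j(W_j)\chi_j .$$

For $j\notin T$ we have $|w-\rho_j(w)|\le r_j+2\alpha\mu$. Consequently

$$\Psi(z)\ge\alpha\mu\|z_{T^c}\|_1-|\langle\phi,g_z\rangle|+\eta\sum_{i\notin s_f}|g_z(t_i)|. \tag{2.4.2}$$

### 2.5 Absorbing the error

The function $\phi$ collects the part of the error that may violate the dual constraints. Appendix B shows that it is small outside a negligible set, and appendix C bounds the last term of (2.4.2) from below.

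**Proof of theorem 2.4.1:** Choose $c_0$ small enough for theorem B.1, with $\beta=\eta\kappa/4$, and for theorem C.1. Inserting both into (2.4.2) gives, w.h.p. and for all $z$,

$$\Psi(z)\ge\big(\alpha\mu-1-56\eta\sqrt{m\ln n}\big)\|z_{T^c}\|_1+\frac{\eta\kappa m}4\|g_z\|_{L^1}.$$

The first coefficient is positive by (2.4.1) and the choice of $\eta$. Thus $\Psi(z)>0$ for $z\ne0$, and lemma 2.1.1(ii) applies. ∎

**Proof of theorem 1.1:** Part (a) is theorem 2.3.1.

For (b), apply theorem 2.4.1 to a minimizer $H$ of (1.1), with $M=\|H\|_{L^\infty}$ and $\delta=1/2$. Then $|T|\le4\|H\|_{L^2}^2\le4\Delta$. Since $\Delta\le k^2/\kappa^2$, the condition $m\ge C\Delta\ln k$ gives $m/\ln m\ge C\Delta/3$ for large $k$. So $C=12/c_0$ suffices.

For (c), use instead $H_\delta=(1-\delta)H+\delta P\in\mathcal H$, for which $T=s_x$. As $\sqrt Q$ is a norm,

$$\sqrt{Q(H_\delta)}\le\sqrt\Delta+\delta\|P\|_{L^\infty}/(1-\gamma). \tag{2.5.1}$$

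For a small fixed $\delta$, the first hypothesis of theorem 2.4.1 holds with $\varepsilon/2$. The second holds because $k\ln m=o(\Delta\ln n)=o(m)$. ∎

## Appendix A. Preliminary lemmas

**Lemma A.1** (Bernstein–Freedman [12]) *If real martingale differences $d_i$ satisfy $|d_i|\le R$ and $\sum_i\mathbb E(d_i^2\mid\mathcal F_{i-1})\le\Sigma$ almost surely, then for $u>0$,*

$$\mathbb P\Big(\sum_id_i\ge u\Big)\le\exp\Big(-\frac{u^2}{2\Sigma+2Ru/3}\Big).$$

**Lemma A.2** (symmetrization and contraction [13, chapters 4 and 6]) *Let $\mathcal U$ be a bounded family of real functions on $\mathbb Z_n$. Let $\xi_i$ be independent uniform $\pm1$ signs, independent of the $t_i$, and let $\Phi\ge0$ be convex and nondecreasing. Then*

$$\mathbb E\,\Phi\Big(\sup_{u\in\mathcal U}\Big|\sum_i\big(|u(t_i)|-\|u\|_{L^1}\big)\Big|\Big)\le\mathbb E\,\Phi\Big(4\sup_{u\in\mathcal U}\Big|\sum_i\xi_iu(t_i)\Big|\Big).$$

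**Lemma A.3** *For a function $\phi$, a level $u>0$ and a set $T$, put $e=\|\phi1_{\{|\phi|>u\}}\|_{L^1}$. Then for all $z$,*

$$|\langle\phi,g_z\rangle|\le(u+e|T|)\|g_z\|_{L^1}+e\|z_{T^c}\|_1 .$$

**Proof:** The left side is at most $u\|g_z\|_{L^1}+e\|z\|_1$, and every $|z_j|$ is at most $\|g_z\|_{L^1}$. ∎

**Lemma A.4** (maximum of the periodogram [14]) *For independent uniform $\pm1$ signs $\xi_j$,*

$$\max_{\omega^k=1}\Big|\sum_{j=1}^k\xi_j\omega^j\Big|^2=(1+o_P(1))\,k\ln k .$$

## Appendix B. Bounding $\langle\phi,g_z\rangle$

We keep the setting of section 2.4. The constants $c,C$ here do not depend on $c_0$. As maps of $\mathbb R^2$, the $\rho_j$ are odd and satisfy $\|D^l\rho_j\|\le C\mu^{1-l}$ for $l=1,2,3$. For $j\notin T$ and large $n$, $\rho_j$ vanishes on the disc $|w|\le r_j+4$.

**Lemma B.1** *For $j\notin T$, let $p_j$ be the maximum of $\mathbb P(|\sum_i\pm X_{ij}|\ge r_j)$ over all deterministic choices of signs. Then $\sum_{j\notin T}p_j\le Cmn^{-c}$.*

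**Proof:** Take a fixed finite set of unit complex numbers $\theta$ such that $\max_\theta\operatorname{Re}(\bar\theta w)\ge(1-\alpha)|w|$ for all $w$. For regular $j$, the variance of $\operatorname{Re}(\bar\theta\sum_i\pm X_{ij})$ is at most $(1+\alpha)V/2$. Lemma A.1 and (2.4.1) give

$$p_j\le C\exp\Big(-\frac{(1-\alpha)^2(1-4\alpha)^2\mu^2}{(1+2\alpha)V}\Big)\le C(m/n)^{1+\varepsilon/2}.$$

The regular indices thus contribute at most $Cmn^{-\kappa\varepsilon/2}$.

The sum in the definition of regularity equals $\hat\psi(2j)$, where $\psi(t)=\sum_i\mathbb E(h_i^2\mid t_i=t)$ satisfies $|\psi|\le m$. By Parseval's identity, there are at most $\|H\|_{L^2}^2/\alpha^2+2/(\alpha\kappa)^2\le Cm$ irregular indices. For each of them, lemma A.1 gives $p_j\le4e^{-c\mu^2/m}\le4n^{-c}$. ∎

**Lemma B.2** *Uniformly in $t$, $|\mathbb E\phi(t)|=o(m)$.*

**Proof:** The indices in $T$ contribute zero. For $j\notin T$, oddness gives $2\mathbb E\rho_j(W_j)=\mathbb E\rho_j(W_j)-\mathbb E\rho_j(-W_j)$. Following Lindeberg's method, change the signs of the summands one at a time.

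A single step contributes $\mathbb E[\rho_j(Y+X_{ij})-\rho_j(Y-X_{ij})]$, where $Y$ is a signed sum of the other summands. In the Taylor expansion at $Y$, the linear term has mean zero and the quadratic terms cancel. The remainder is $O(\mu^{-2})$, and it vanishes unless $|Y+X_{ij}|\ge r_j$. Hence $|\mathbb E\rho_j(W_j)|\le Cm\mu^{-2}p_j\le Cp_j$. Now use lemma B.1. ∎

**Theorem B.1** *Fix $\beta\in(0,1)$. If $c_0$ is small enough, then w.h.p., for all $z$,*

$$|\langle\phi,g_z\rangle|\le\beta m\|g_z\|_{L^1}+\|z_{T^c}\|_1 .$$

**Proof:** Let $\mathcal F_i$ be generated by the samples $(t_l,h_l)$, $l\le i$. Put

$$N=|T|+\#\{j\notin T:|W_j|\ge r_j\},\qquad N_i=\mathbb E(N\mid\mathcal F_i),\qquad N^*=2c_0m/\ln m .$$

The nonnegative martingale $N_i-|T|$ has mean at most $Cmn^{-c}$. By Doob's maximal inequality, the event $\Omega=\{\max_iN_i\le N^*\}$ holds w.h.p.

Fix $t$ and $i$. Let $W_j^{(i)}=W_j-X_{ij}$ and $I=T\cup\{j\notin T:|W^{(i)}_j|\ge r_j+2\}$. Both are independent of the $i$th sample, and $|I|\le N$. Off $I$, both $\rho_j(W_j)$ and $\rho_j(W_j^{(i)})$ vanish. Taylor's formula therefore gives

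$$\phi(t)=\sum_j\chi_j(t)\rho_j(W^{(i)}_j)+\sum_{j\in I}\chi_j(t)D\rho_j(W_j^{(i)})[X_{ij}]+O(|I|/\mu).$$

The first sum is independent of the $i$th sample. So the martingale difference $d_i=\mathbb E(\phi(t)\mid\mathcal F_i)-\mathbb E(\phi(t)\mid\mathcal F_{i-1})$ has the form

$$d_i=\sum_j\big(a_jX_{ij}+a'_j\overline{X_{ij}}\big)+O(N_{i-1}/\mu).$$

The coefficients are $\mathcal F_{i-1}$-measurable, and they satisfy $|a_j|+|a'_j|\le C$ and $\sum_j(|a_j|+|a'_j|)\le CN_{i-1}$. Orthogonality of the characters and $|h_i|\le1$ give

$$\mathbb E\Big(\Big|\sum_ja_jX_{ij}\Big|^2\ \Big|\ \mathcal F_{i-1}\Big)\le\sum_j|a_j|^2\le CN_{i-1},$$

and likewise for the $a'_j$. Since $N^*\le m\le\mu^2$, on the event $\{N_{i-1}\le N^*\}$ we obtain

$$|d_i|\le CN^*,\qquad\mathbb E(|d_i|^2\mid\mathcal F_{i-1})\le CN^* .$$

Apply lemma A.1 to the real and imaginary parts of $\sum_id_i1_{\{N_{i-1}\le N^*\}}$, which equals $\phi(t)-\mathbb E\phi(t)$ on $\Omega$. Together with lemma B.2, this gives

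$$\mathbb P\big(\Omega\cap\{|\phi(t)|>\beta m/2\}\big)\le4\exp(-c\beta^2m/N^*)\le4m^{-10}$$

when $c_0$ is small. On $\Omega$ we also have $|\phi|\le2mN\le2m^2$. For $u=\beta m/2$, the quantity $e$ of lemma A.3 therefore satisfies $\mathbb E(e1_\Omega)\le8m^{-8}$. Thus $e\le1/m$ w.h.p., and lemma A.3 completes the proof. ∎

## Appendix C. Bounding $\sum_{i\notin s_f}|g_z(t_i)|$ from below

A comparison of sampled and true $L^1$ norms is also central in [4]. We need one adapted to the fixed set $T$.

**Theorem C.1** *If $|T|\le c_0m/\ln m$ and $c_0$ is small enough, then w.h.p., for all $z$,*

$$\sum_{i\notin s_f}|g_z(t_i)|\ge\frac{\kappa m}2\|g_z\|_{L^1}-56\sqrt{m\ln n}\,\|z_{T^c}\|_1 .$$

**Proof:** All sums over $i$ run over $s_f^c$. Let $\mathcal B$ be the unit ball of the norm $\frac{\kappa m}{14}\|g_z\|_{L^1}+8\sqrt{m\ln n}\,\|z_{T^c}\|_1$, and put

$$Z=\sup_{z\in\mathcal B}\Big|\sum_i\big(|g_z(t_i)|-\|g_z\|_{L^1}\big)\Big|,\qquad Z'=\sup_{z\in\mathcal B}\Big|\sum_i\xi_ig_z(t_i)\Big| .$$

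Since $|s_f^c|\ge\kappa m$, it suffices to show that $Z\le7$ w.h.p. The ball $\mathcal B$ is invariant under multiplication by unit scalars, and $|w|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\theta}w)|\,d\theta$. Lemma A.2, applied to the functions $\operatorname{Re}g_z$, therefore gives

$$\mathbb E(Z-2\pi)_+\le2\pi\,\mathbb E(Z'-1)_+. \tag{C.1}$$

Let $U_j=\sum_i\xi_i\bar\chi_j(t_i)$ and $\phi'=\sum_{j\in T}U_j\chi_j$, so that

$$\sum_i\xi_ig_z(t_i)=\langle\phi',g_z\rangle+\langle U_{T^c},z_{T^c}\rangle .$$

Lemma A.3, applied to $\phi'$ with $u=\kappa m/14$, yields

$$(Z'-1)_+\le Ce+\big(\|U\|_\infty-8\sqrt{m\ln n}\big)_+ .$$

The last term has mean $o(1)$, by Hoeffding's inequality, a union bound and $\|U\|_\infty\le m$. For fixed $t$, the value $\phi'(t)$ is a sum of at most $m$ independent centered terms, each bounded by $|T|$ and of second moment $|T|$. Lemma A.1 gives $\mathbb P(|\phi'(t)|>u)\le4e^{-cm/|T|}\le4m^{-10}$. As $|\phi'|\le m^2$, we get $\mathbb Ee=o(1)$. So the right side of (C.1) tends to zero, and $2\pi<7$. ∎

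## Appendix D. Evaluating $\Delta$

For every $H\in\mathcal H$ and every $z$,

$$\|H\|_{L^\infty}\|g_z\|_{L^1}\ge|\langle z,\hat H\rangle|\ge|\langle z_{s_x},\sigma_x\rangle|-\|z_{s_x^c}\|_1. \tag{D.1}$$

Translating a signal multiplies its certificates by a character, and so leaves $\Delta$ unchanged.

**Lemma D.1** *If $s_x$ is a subgroup, then $\Delta=Q(P)$.*

**Proof:** Take $z_j=\bar\chi_j(t_0)1_{s_x}(j)$. Then $g_z$ is $k$ times the indicator of the class $t\equiv t_0\pmod k$, so $\|g_z\|_{L^1}=1$. Now (D.1) gives $\|H\|_{L^\infty}\ge|P(t_0)|$ for every $t_0$. Also $\|H\|_{L^2}\ge\|P\|_{L^2}$. ∎

For example, let $k$ be odd and $\sigma_x(ln/k)=e^{2\pi il^2/k}$. Then $|P|\equiv\sqrt k$ and $\Delta=k/(1-\gamma)^2$. If $m\le\frac12k\ln k$, then w.h.p. some class modulo $k$ contains no $t_i$. The corresponding $z$ lies in $\ker A$ and has $\langle z_{s_x},\sigma_x\rangle\ne0$, so (0.1) fails. When $\ln k/\ln n$ is close to $1$, this happens for some $m$ above $2\Delta\ln(n/m)$. Hence the second condition of theorem 1.1(b) cannot simply be deleted.

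The next lemma is the only place where primality is used. Its combination of a triangle inequality for Fourier coefficients with a sumset bound follows an idea of Yudin [16].

**Lemma D.2** *Let $n$ be prime, $k=2d+1\ge3$ and $3d<n$. Every signal with $k$ nonzero entries has a certificate with*

$$\|H\|_{L^\infty}\le\tfrac{\sqrt3}2k,\qquad\|H\|_{L^2}^2\le\tfrac32k .$$

**Proof:** Restrict to the certificates with $\|\hat H_{s_x^c}\|_1\le d$, all of which satisfy the $L^2$ bound. By the minimax theorem, their least $L^\infty$ norm is the maximum, over $\|g_z\|_{L^1}\le1$, of $\operatorname{Re}\langle\sigma_x,z_{s_x}\rangle$ minus the sum of the $d$ largest $|z_j|$ off $s_x$. Write $z_0^*\ge z_1^*\ge\cdots$ for the ordered moduli of $z$. It suffices to prove, when $\|g_z\|_{L^1}=1$, that

$$\sum_{l=0}^{2d}z_l^*-\sum_{l=2d+1}^{3d}z_l^*\le\frac{\sqrt3}2k. \tag{D.2}$$

Write $g_z=u|g_z|$ with $|u|=1$, and let $\omega$ be the probability measure with weights $|g_z(t)|/n$. The angle $\angle(F,G)=\arccos|\int\bar FG\,d\omega|$ between complex lines satisfies the triangle inequality on unit vectors of $L^2(\omega)$. Put $\theta_j=\angle(\chi_j,u)=\arccos|z_j|$. Since $\angle(\chi_{a-b+c},\chi_c)=\angle(\chi_a,\chi_b)$, we have

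$$\theta_{a-b+c}\le\theta_a+\theta_b+\theta_c .$$

Let $\theta_l^*=\arccos z_l^*$, and let $E_l$ index the $l+1$ smallest angles. When $p+q+r=3d$, the Cauchy–Davenport theorem gives $|E_p-E_q+E_r|\ge3d+1$. Hence

$$\vartheta:=\theta^*_{3d}\le\theta_p^*+\theta_q^*+\theta_r^* .$$

As $p$ runs over $\{0,\dots,2d\}$, so do $q=(p+d)\bmod k$ and $r=3d-p-q$. Summing shows that $\theta_0^*,\dots,\theta^*_{2d}$ have average at least $\vartheta/3$.

The cosine is concave and decreasing on $[0,\pi/2]$, so the left side of (D.2) is at most $k\cos(\vartheta/3)-d\cos\vartheta$. Since $d\ge k/3$, this expression increases on $[0,\pi/2]$. Its value at $\pi/2$ is $\frac{\sqrt3}2k$. ∎

**Proof of theorem 1.2:** The certificate $P$ gives $c_{n,k}\le1+o(1)$. If $k\mid n$, a Dirac comb attains this bound by lemma D.1. If $n$ is prime, lemma D.2 gives $c_{n,k}\le\frac34+o(1)$. For even $k$, first add one nonzero entry, which only shrinks $\mathcal H$.

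For the lower bound, take a block of $k$ ones centered at $0$ up to rounding. Use (D.1) with the periodized Gaussian

$$z_j=\sum_{l\equiv j\ (\mathrm{mod}\ n)}e^{-9l^2/(2k^2)} .$$

Poisson summation shows that $g_z>0$, so $\|g_z\|_{L^1}=z_0=1+o(1)$. By Riemann sums,

$$\frac{\|H\|_{L^\infty}}k\ge\frac13\Big(2\int_{-3/2}^{3/2}e^{-u^2/2}\,du-\sqrt{2\pi}\Big)-o(1)=0.6122\ldots-o(1).$$

Hence $c_{n,k}\ge0.374$ eventually.

Below the stated threshold, theorem 1.1(a) applies to a signal of nearly maximal cost. Above it, use (2.5.1) with $\|P\|_{L^\infty}\le k$. This gives every signal a certificate with $T=s_x$ whose value of $Q$ is at most $1+C\delta$ times the supremum of $\Delta$. Theorem 2.4.1 then applies for a small fixed $\delta$. ∎

**Proof of theorem 1.3:** We apply the preceding theorems conditionally on $\sigma_x$.

*Sufficiency.* We truncate $P$ and then restore its coefficients, in the spirit of [18]. Fix a small $a>0$, and put

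$$u^2=(1+4a)k\ln k,\qquad G=P1_{\{|P|>u\}},\qquad H=P-G+\sum_{j\in s_x}\hat G(j)\chi_j .$$

By Parseval's identity, $|\sum_{j\in s_x}\chi_j(2t)|\le ak$ for all but a fraction $2/(a^2k)$ of the points $t$. At such a point, every real projection of $P(t)$ has variance at most $(1+a)k/2$. Hoeffding's inequality and a finite net of directions give

$$\mathbb P(|P(t)|>v)\le Ce^{-v^2/((1+2a)k)} .$$

At the exceptional points the bound $4e^{-v^2/(4k)}$ holds. Integrating the tails,

$$\mathbb E\|G\|_{L^1}\le Cu\big(k^{-(1+4a)/(1+2a)}+k^{-5/4}\big)=o(u/k).$$

By construction $\hat H=\sigma_x$ on $s_x$ and $\|H\|_{L^2}\le2\sqrt k$. Moreover, w.h.p.,

$$\|\hat H_{s_x^c}\|_\infty\le\|G\|_{L^1}\le\tfrac12,\qquad\|H\|_{L^\infty}\le u+k\|G\|_{L^1}\le(1+a)u .$$

Apply theorem 2.4.1 with $M=(1+a)u$ and $\delta=1/2$, taking $a$ small in terms of $\varepsilon$. Here $T=s_x$ and $k\ln m=o(m)$.

*Subgroups.* Lemmas D.1 and A.4 give $\Delta=(1+o_P(1))\frac{\gamma}{(1-\gamma)^2}k\ln k$. Now apply theorem 1.1(a).

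*Blocks.* We may assume that $s_x\supset\{-d,\dots,d\}$, where $d=\lfloor(k-1)/2\rfloor$. Translates of the Fejér kernel have $L^1$ norm one. So (D.1) gives, for every certificate,

$$\|H\|_{L^\infty}\ge Y:=\max_t\Big|\sum_{|j|\le d}\Big(1-\frac{|j|}{d+1}\Big)\sigma_x(j)\chi_j(t)\Big| .$$

The contraction principle for random signs gives $\mathbb EY\ge\frac12\mathbb E\max_t|\sum_{|j|\le d/2}\sigma_x(j)\chi_j(t)|$. Since $d=o(n)$, Bernstein's derivative inequality shows that this last maximum is at least half of the maximum over the whole circle. Lemma A.4 then gives $\mathbb EY\ge c\sqrt{k\ln k}$.

Changing one sign changes $Y$ by at most $2$, so $\operatorname{Var}Y=O(k)$ by the Efron–Stein inequality. Thus $\Delta\ge ck\ln k$ w.h.p., and theorem 1.1(a) finishes the proof. ∎
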